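# Away from ties, the Householder QR factorization of a banded-plus-semiseparable matrix is in NC for $\ell+2r\le 2$ and P-hard for $\ell+2r\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Householder factor matrix of a banded-plus-semiseparable (BPS) matrix, which Chen and Olver compute in a linear number of operations, can be computed in polylogarithmic parallel time. We use the standard choice of signs and consider nonsingular rational matrices whose pivots have modulus at least $2^{-L}$, with $L$ given in unary. For lower bandwidth $\ell$ and lower semiseparable rank $r$, the problem is in NC if $\ell+2r\le2$. If $\ell+2r\ge3$, finding the sign of one diagonal entry of $R$ is P-complete, even for condition number at most 2. For lower bandwidth three, P-hardness persists for banded matrices with bounded integer entries in which every sign up to the queried one is chosen by a fixed margin. On infinite, eventually periodic matrices of this kind, it is undecidable whether $R$ has a positive diagonal entry along a given arithmetic progression. All results concern the factorization defined in exact arithmetic.

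**Highlights**

- Unless P = NC, and away from ties, the factor matrix is computable in polylogarithmic parallel time exactly when $\ell+2r\le2$.
- Householder QR is P-hard already for constant bandwidth and bounded integer entries.
- In exact arithmetic, Householder QR of an eventually periodic banded matrix can simulate a universal Turing machine.

## 1 Introduction

A banded-plus-semiseparable (BPS) matrix has the form
$$A=B+\operatorname{tril}(UV^\top,-1)+\operatorname{triu}(WS^\top,1)\in\mathbb R^{n\times n},\tag{1}$$
where $B$ has lower and upper bandwidths $\ell$ and $m$, $U,V\in\mathbb R^{n\times r}$ and $W,S\in\mathbb R^{n\times p}$. Linear complexity QR factorizations by Givens rotations are treated by Vandebril et al. (2008) and Eidelman et al. (2014). Chen and Olver (2026) showed that ordinary Householder QR also has linear complexity. Its *factor matrix* $F$, the LAPACK array holding $R$ and the Householder vectors, is again BPS, and one sweep of $n-1$ constant-cost steps produces it.

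Sweeps of this kind can often be parallelized, as is done for narrow-banded linear systems (Arbenz et al., 1999). Moreover, the QR factorization with positive diagonal can be approximated in NC for any nonsingular rational matrix, using parallel determinants (Csanky, 1976). Here NC means polylogarithmic time on polynomially many processors. In the other direction, Vavasis (1989) proved that Gaussian elimination with partial pivoting is P-complete, and so not in NC unless P = NC. Leoncini, Manzini and Margara (1996, 1999) proved the same for Householder QR. Theirs is the closest earlier result, but it concerns general matrices, where a large trailing block is available to store a circuit. The BPS sweep carries only a constant number of scalars. The sign in a Householder reflection has also been studied for its effect on rounding errors (Overton and Yu, 2023; He and Shao, 2026). We know of no study of its effect on the complexity of structured problems.

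This suggests a question: for which $\ell$ and $r$ can the sweep be replaced by a fast parallel computation of the same $F$?

In this paper we show that the answer is governed by $\ell+2r$. Assume that the entries are rational and that no sign is decided by a pivot smaller than $2^{-L}$, with $L$ counted in the input size. Then $F$ is computable in NC when $\ell+2r\le2$ (Theorem 1), and a single sign is P-complete when $\ell+2r\ge3$ (Theorem 2). The off-diagonal rank $\ell+r$ does not decide the matter, since $(\ell,r)=(2,0)$ is easy while $(1,1)$ and $(0,2)$ are hard.

The reason lies in what the sweep remembers. For $\ell+r\le1$ it remembers one bit. For $(2,0)$ it remembers a point of a circle, and each step is injective or constant, so compositions of steps have few discontinuities. Beyond this the sweep can fold the circle onto itself. With $\ell=3$ it can also store two numbers and operate on their digits. This gives P-hardness with bounded integer entries and no near ties, and undecidability for infinite, eventually periodic banded matrices (Theorem 3). Infinite matrices are the setting of the adaptive QR method of Olver and Townsend (2013).

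Section 2 reduces the computation of $F$ to that of the signs. Section 3 gives the parallel algorithms and Section 4 the matching hardness result. Section 5 treats bounded entries and infinite matrices, and Section 6 lists open problems.

**Remark 1.1.** The lower bounds concern the exact factor matrix of $A$. They do not exclude a fast parallel algorithm that returns the factor matrix of a matrix within floating-point distance of $A$.

## 2 The Representation of the Sweep as a Recurrence

Write $H(\mathbf v)=I-2\mathbf v\mathbf v^\top/\|\mathbf v\|^2$. All norms are Euclidean or spectral. Let $A_0=A$ be nonsingular. For $k=1,\dots,n-1$, let $\mathbf x$ be the first column of $A_{k-1}$ and set
$$\rho_k=x_1,\qquad s_k=\operatorname{sign}\rho_k,\qquad \mathbf v=\mathbf x+s_k\|\mathbf x\|\mathbf e_1,\qquad A_k=\big(H(\mathbf v)A_{k-1}\big)[2{:},2{:}],$$
with $\operatorname{sign}0=1$. We call $\rho_k$ the *pivot*. The factor matrix stores the rows of $R$ and the vectors $\mathbf y_k=\mathbf v/v_1$, and $r_{kk}=-s_k\|\mathbf x\|$. The first $k$ pivots depend only on the first $k$ columns of $A$.

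**Definition 1.** An instance of $\mathrm{HQR}(\ell,r)$ is a nonsingular matrix (1) with rational generators, together with an integer $L$ in unary, under the promise that $|\rho_k|\ge2^{-L}$ for all $k<n$. The task is to output every entry of $F$ with error less than $2^{-L}$. The *decision version* asks whether $r_{kk}>0$ for a given $k<n$.

Complexity is measured in bit operations. Rational arithmetic, determinants, sorting, and square roots to polynomially many bits are in NC; see Greenlaw et al. (1995) for background.

For an orthogonal matrix $M$ partitioned after its first row and column, and $s=\pm1$ with $M_{11}+s\neq0$, define
$$\Sigma_s(M)=M_{22}-\frac{M_{21}M_{12}}{M_{11}+s}.$$
A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. The next two lemmas restate the known link between Householder QR and Gaussian elimination (Ballard et al., 2015).

**Lemma 1.** *We have $H(M\mathbf e_1+s\mathbf e_1)M=(-s)\oplus\Sigma_s(M)$. Hence $\Sigma_s(M)$ is orthogonal with determinant $s\det M$. If $\delta\oplus D$ is a signature matrix with $\delta$ scalar, then*
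$$\Sigma_{\delta s}\big((\delta\oplus D)M\big)=D\,\Sigma_s(M),\qquad \Sigma_{\delta s}\big(M(\delta\oplus D)\big)=\Sigma_s(M)D.\tag{2}$$

*Proof.* The vector $\mathbf v=M\mathbf e_1+s\mathbf e_1$ satisfies $\|\mathbf v\|^2=2s(M_{11}+s)$ and $\mathbf v^\top M\mathbf e_j=sM[1,j]$ for $j\ge2$. The identities follow by substitution. ∎

**Lemma 2.** *Let $A=QR_+$ with $Q$ orthogonal and $R_+$ upper triangular with positive diagonal. Then $A$ and $Q$ have the same $s_k$ and $\mathbf y_k$, and for $k<n$*
$$\rho_k(A)=R_+[k,k]\,\rho_k(Q),\qquad R[k,:]=-s_kR_+[k,:].$$
*Gaussian elimination without interchanges on $Q+\operatorname{diag}(s_1,\dots,s_{n-1},0)$ has multiplier vectors $\mathbf y_k$, and its $k$-th divisor is $s_k(1+|\rho_k(Q)|)$.*

*Proof.* By induction and Lemma 1, the trailing blocks satisfy $Q_k=\Sigma_{s_k}(Q_{k-1})$ and $A_k=Q_kR_+[k+1{:}n,k+1{:}n]$. The first relation is one elimination step on $Q_{k-1}+s_k\mathbf e_1\mathbf e_1^\top$, whose first column is $\mathbf v$. ∎

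For banded structure the recurrence has fixed size.

**Lemma 3.** *Let $Q=(X_0\oplus I)G_1\cdots G_{n-\ell}$, where $X_0\in O(\ell)$ and $G_k\in O(\ell+1)$ acts on coordinates $k,\dots,k+\ell$. For $k\le n-\ell$ the pivots of $Q$ are given by*
$$M_k=(X_{k-1}\oplus1)G_k,\qquad \rho_k=M_k[1,1],\qquad X_k=\Sigma_{s_k}(M_k).\tag{3}$$

*Proof.* The factors after $G_k$ do not involve coordinate $k$. By Lemma 1 and induction, the trailing block after $k$ steps is $(X_k\oplus I)G_{k+1}\cdots G_{n-\ell}$. ∎

We also need a crude perturbation bound.

**Lemma 4.** *Suppose the singular values of $A$ lie in $[1/2,2]$ and $|\rho_k|\ge\gamma$ for $k\le K$, where $0<\gamma\le1$. If $\|\tilde A-A\|\le100^{-n}\gamma$, then the first $K$ pivots of $\tilde A$ have the same signs as those of $A$ and modulus at least $\gamma/2$.*

*Proof.* The singular values of each $A_k$ also lie in $[1/2,2]$, so $\|\mathbf v\|\ge1/2$. If the signs agree at step $k$, then $\|\mathbf v-\tilde{\mathbf v}\|\le2\|\mathbf x-\tilde{\mathbf x}\|$ and
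$$\|H(\mathbf v)-H(\tilde{\mathbf v})\|\le8\|\mathbf v-\tilde{\mathbf v}\|/\|\mathbf v\|\le32\|\mathbf x-\tilde{\mathbf x}\|.$$
Thus $\|A_k-\tilde A_k\|\le65\|A_{k-1}-\tilde A_{k-1}\|$. By induction the difference stays below $\gamma/2$ and the signs continue to agree. ∎

**Corollary 1.** *$\mathrm{HQR}(\ell,r)$ is solvable in polynomial time. If the signs $s_k$ are supplied, it is solvable in NC.*

*Proof.* Gram determinants give $Q$ and $R_+$ to polynomially many bits in NC. By the promise and Lemma 2, the pivots of $Q$ have modulus at least $2^{-\mathrm{poly}}$. Errors grow by at most a factor 65 per step, so a sweep on $Q$ with polynomially many bits finds the signs.

Given the signs, Lemma 2 yields the first $n-1$ rows of $R$, and $\det A=(-1)^{n-1}\prod_k r_{kk}$ yields $r_{nn}$. It also expresses the entries of $\mathbf y_k$ as ratios of minors with denominators of modulus at least 1. ∎

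## 3 Parallel Algorithms for $\ell+2r\le2$

In this section $\rho_k$ denotes a pivot of $Q$. There are two cases: $\ell+r\le1$ and $(\ell,r)=(2,0)$.

### 3.1 Off-diagonal rank one

The block $Q[k+1{:}n,1{:}k]$ has the same rank as $A[k+1{:}n,1{:}k]$, which is at most $\ell+r$. When this rank is at most one, earlier signs matter only through their product. The proof averages over signature matrices, a device familiar from work on the Cayley transform (Kahan, 2006).

**Lemma 5.** *Let $\ell+r\le1$, $d_k=\det Q[1{:}k,1{:}k]$ and $\pi_k=s_1\cdots s_k$. For $1\le k\le n-2$ we have $1+\pi_kd_k\ge2^{1-k}$ and*
$$(1+\pi_kd_k)\,\rho_{k+1}=Q[k+1,k+1]+\pi_kd_{k+1}.$$

*Proof.* Partition $Q$ after row and column $k$. For a $k\times k$ signature matrix $D$ put
$$f(D)=\det(I+DQ_{11}),\qquad g(D)=\det\begin{bmatrix}I+DQ_{11}&D\,Q[1{:}k,k+1]\\ Q[k+1,1{:}k]&Q[k+1,k+1]\end{bmatrix}.$$
Each of $f\pm g$ is the determinant of the identity plus a contraction, so $f\ge|g|$. If $f(D)\ne0$, then $g(D)=f(D)M_D[1,1]$, where
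$$M_D=Q_{22}-Q_{21}(Q_{11}+D)^{-1}Q_{12}.$$

The matrix $M_D$ is orthogonal, because $Q$ maps $(\mathbf z,\mathbf w)$ to $(-D\mathbf z,M_D\mathbf w)$ when $\mathbf z=-(Q_{11}+D)^{-1}Q_{12}\mathbf w$. The determinant of $Q+(D\oplus0)$ equals $\det D\cdot f(D)\det M_D$ by block elimination. It also equals $f(D)\det Q$, by factoring out $Q$. Hence $\det M_D=\det D\det Q$.

Any two matrices $M_D$ differ by a matrix of rank at most one, since $Q_{21}$ has rank at most one. Orthogonal matrices whose difference has rank exactly one differ by a reflection, and so have opposite determinants. Therefore $M_D$ depends only on $\det D$.

For $D=\operatorname{diag}(s_1,\dots,s_k)$, Lemma 2 gives $M_D[1,1]=\rho_{k+1}$ and $f(D)\ge1$. It follows that $g(D)=\rho_{k+1}f(D)$ for all $2^{k-1}$ matrices with $\det D=\pi_k$, including those with $f(D)=0$. Both $f$ and $g$ are multilinear in the diagonal of $D$. Averaging over these matrices removes every monomial except the constant and the full product. The averages are $1+\pi_kd_k$ and $Q[k+1,k+1]+\pi_kd_{k+1}$, which proves both claims. ∎

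### 3.2 Lower bandwidth two

Up to row signs, $X\in O(2)$ is determined by the line through its first row. We label the line through $(\cos\theta,\sin\theta)$, $-\pi/2\le\theta<\pi/2$, by $t=\tan(\theta/2)\in[-1,1)$. Rotating the first column of $G\in O(3)$ to $\mathbf e_1$ gives a factorization
$$G=(P\oplus1)\,\Gamma(\alpha)\,(1\oplus P'),\qquad \Gamma(\alpha)=\begin{bmatrix}\cos\alpha&0&-\sin\alpha\\0&1&0\\ \sin\alpha&0&\cos\alpha\end{bmatrix},\tag{4}$$
with $P,P'\in O(2)$ and $|\alpha|\le\pi/2$.

**Lemma 6.** *Let $\ell=2$ in (3), and suppose the pivots are nonzero. Then the labels $t_k$ of $X_k$ satisfy $t_k=\omega_k(t_{k-1})$, where $\omega_k:[-1,1)\to[-1,1)$ depends only on $G_k$. Either $\omega_k$ is constant, or it is injective and piecewise Möbius with $O(1)$ breakpoints. Its coefficients are rational if the factors in (4) are. Moreover, two steps of (3) from any matrix with label $t_{k-2}$ produce $X_k$ exactly.*

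*Proof.* By (2), replacing $X_{k-1}$ by $\operatorname{diag}(\delta_1,\delta_2)X_{k-1}$ replaces $X_k$ by $\operatorname{diag}(\delta_2,1)X_k$. So the step is well defined on labels, and row signs are forgotten after two steps.

Right multiplication by $P$ or $P'$ permutes the lines. On labels it is a Möbius map, followed by $t\mapsto-1/t$ where needed to return to $[-1,1)$.

It remains to treat $\Gamma(\alpha)$. Let $X$ have rows $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. The pivot $\cos\alpha\cos\theta$ is nonzero, hence positive. The first row of $\Sigma_{+}\big((X\oplus1)\Gamma(\alpha)\big)$ is
$$\frac{(\cos\alpha+\cos\theta,\ \sin\alpha\sin\theta)}{1+\cos\alpha\cos\theta},$$
whose label is $\tan(\alpha/2)\,t$. This map is injective or constant, and $|\tan(\alpha/2)|<1$. ∎

**Theorem 1.** *If $\ell+2r\le2$, then $\mathrm{HQR}(\ell,r)$, with the pivot promise of Definition 1, is solvable in NC. No restriction on $m$ or $p$ is needed.*

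*Proof.* By Corollary 1 it suffices to find the signs.

Let $\ell+r\le1$. We have $\pi_1=\operatorname{sign}A[1,1]$, and Lemma 5 gives
$$\pi_{k+1}=\pi_k\operatorname{sign}\big(Q[k+1,k+1]+\pi_kd_{k+1}\big).$$
Tabulate these maps of $\{\pm1\}$ in parallel, using polynomially many bits. At the true $\pi_k$ the argument of the sign has modulus at least $2^{-\mathrm{poly}}$, so the table is correct there. Composing the tables along binary trees gives every $\pi_k$, and hence every $s_k$.

Let $(\ell,r)=(2,0)$, and append two zero rows to $A$. Let $\mathbf q_k$ be the columns of $Q$. Let $N_k$ be an orthonormal basis of the complement of $\mathbf q_1,\dots,\mathbf q_k$ in $\mathbb R^{k+2}$, with $N_0=I_2$. We obtain it in NC by orthonormalizing two independent columns of a rational projector. With vectors padded by zeros,
$$G_k=[N_{k-1},\mathbf e_{k+2}]^\top[\mathbf q_k,N_k]$$
is orthogonal, and $G_1\cdots G_k=[\mathbf q_1,\dots,\mathbf q_k,N_k]$ by induction.

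Approximate each $G_k$ to polynomially many bits by a product (4) with rational orthogonal factors, obtained by rounding half-angle tangents. By Lemma 4, the first $n-1$ pivots stay nonzero and keep their signs. Lemma 6 now provides rational maps $\omega_k$.

Store a map by its breakpoints, its values there, and its formula on each intervening interval. If $\omega$ is injective, every breakpoint of $\omega'\circ\omega$ is a breakpoint of $\omega$ or the unique preimage of a breakpoint of $\omega'$. If either map is constant, so is the composition. A composition of $j$ steps therefore has $O(j)$ pieces. Its coefficients come from products of $O(j)$ rational $2\times2$ matrices and have polynomial length.

Two stored maps can be composed in NC by computing preimages, sorting and multiplying. Binary trees of depth $O(\log n)$ give all $t_k$. The last assertion of Lemma 6 then gives all $X_k$ in parallel, and hence all signs. ∎

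## 4 P-completeness for $\ell+2r\ge3$

We reduce from the superincreasing knapsack problem. An instance consists of positive integers $w,w_1,\dots,w_N$ in binary with $w_j>w_{j+1}+\dots+w_N$, and asks whether $w$ is a subset sum of the $w_j$. It is P-complete under logarithmic-space reductions (Karloff and Ruzzo, 1989). We first express it as repeated folding of the line.

**Lemma 7.** *Put $w_{N+1}=1/2$, $w_{N+2}=1$, and*
$$\theta_0=\Big|2w-\sum_{j\le N}w_j\Big|+\tfrac14,\qquad \theta_j=|\theta_{j-1}|-w_j.$$
*Then $|\theta_j|\ge1/4$ for all $j$, and $w$ is a subset sum if and only if $\theta_{N+1}<0$.*

*Proof.* Every $\theta_j$ is an odd multiple of $1/4$. Define integers $z_0=\theta_0-1/4$ and $z_j=|z_{j-1}-w_j|$ for $j\le N$. The number $w$ is a subset sum exactly when $z_0$ has the form $\pm w_1\pm\dots\pm w_N$. In a nonnegative number of this form the first sign is $+$. By induction, the condition is equivalent to $z_N=0$. Since $|\theta_N|$ is within $1/4$ of $z_N$, it is also equivalent to $|\theta_N|<1/2$. ∎

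The next lemma shows that the sweep can take absolute values. Here $|\boldsymbol\xi|$ is taken entrywise, and $\mathbf 1\in\mathbb R^{2K}$ is the vector of ones.

**Lemma 8.** *Let $C_0,\dots,C_K\in O(2)$, $\boldsymbol\xi_0=C_0\mathbf e_1$ and $\boldsymbol\xi_j=C_j|\boldsymbol\xi_{j-1}|$. For $0<\varepsilon\le1$ and $n=2K+2$, let*
$$A=\begin{bmatrix}\varepsilon\,\boldsymbol\xi_0\mathbf 1^\top&C_0\\-(C_1\oplus\dots\oplus C_K)&0\end{bmatrix}.$$
*For $1\le j\le K$, the pivots $\rho_{2j-1},\rho_{2j}$ are within $5n\varepsilon^2$ of the two entries of $\varepsilon\boldsymbol\xi_{j-1}$. The last pivot is within $5n\varepsilon$ of $\boldsymbol\xi_K[1]$.*

*Proof.* For $i\le2K$, write column $i$ as $\mathbf b_i+\mathbf z_0$, where $\mathbf z_0=(\varepsilon\boldsymbol\xi_0,\mathbf 0)$. The $\mathbf b_i$ are orthonormal, and $\mathbf b_i$ vanishes in rows $1,\dots,i$. We use the same symbol after deleting leading zeros.

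We claim that after $k$ steps, columns $k+1,\dots,2K$ have trailing parts $\mathbf b_i+\mathbf z_k$, where $\|\mathbf z_k\|\le\varepsilon$ and $\mathbf z_k\perp\mathbf b_i$ for $i>k$. Suppose this holds, and put $\mathbf z=\mathbf z_k$, $\mathbf b=\mathbf b_{k+1}$ and $\mathbf x=\mathbf b+\mathbf z$. The pivot is $z_1$, and $\|\mathbf x\|^2=1+\|\mathbf z\|^2$.

The vector $\mathbf v$ is orthogonal to all later $\mathbf b_i$, so the reflection fixes them. It sends $\mathbf z$ to $\mathbf z-\lambda\mathbf v$, where
$$\lambda=\frac{\|\mathbf z\|^2+\|\mathbf x\|\,|z_1|}{\|\mathbf x\|\,(\|\mathbf x\|+|z_1|)},\qquad \big|\lambda-|z_1|\big|\le2\varepsilon^2.$$
This proves the claim with $\mathbf z_{k+1}=(1-\lambda)\mathbf z[2{:}]-\lambda\mathbf b$. That vector is within $5\varepsilon^2$ of $\mathbf z[2{:}]-|z_1|\mathbf b$.

The map $\mathbf z\mapsto\mathbf z[2{:}]-|z_1|\mathbf b$ is 1-Lipschitz on $\mathbf b^\perp$ and preserves orthogonality to the later $\mathbf b_i$. So $\mathbf z_k$ is within $5k\varepsilon^2$ of the vector obtained by iterating these maps. The maps for steps $2j-1$ and $2j$ together send $(\varepsilon\boldsymbol\xi_{j-1},\mathbf 0)$ to $(\varepsilon\boldsymbol\xi_j,\mathbf 0)$. This gives the first $2K$ pivots. Finally, column $2K+1$ starts as $\mathbf z_0/\varepsilon$ and so becomes $\mathbf z_{2K}/\varepsilon$. ∎

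**Theorem 2.** *If $\ell+2r\ge3$, the decision version of the promise problem $\mathrm{HQR}(\ell,r)$ is P-complete under logarithmic-space reductions. This holds even for $m=0$, $p=2$ and condition number at most 2.*

*Proof.* Corollary 1 gives membership in P. For hardness it suffices to treat $(\ell,r)=(3,0)$, $(1,1)$ and $(0,2)$.

*The case $(3,0)$.* Let $K=N+2$ and $\Omega=\theta_0+w_1+\dots+w_K$, so that $\Omega\ge2$. Let $h$ and $\varepsilon$ be the largest powers of two with $h\le\Omega^{-2}$ and $\varepsilon\le h/(100n)$. In Lemma 8, let $C_0$ be the rotation through $2\arctan(h\theta_0/2)$, and let $C_j$ be the rotation through $-2\arctan(hw_j/2)$.

These matrices are rational, and $A$ is computable in logarithmic space. It has lower bandwidth 3, and only its first two rows have entries above the diagonal. It lies within $1/100$ of an orthogonal matrix.

Let $\phi_j$ be the polar angle of $\boldsymbol\xi_j$. Since $|2\arctan(a/2)-a|\le a^3/12$ for $a\ge0$, induction gives
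$$|\phi_j|\le h\Omega\le\tfrac12,\qquad |\phi_j-h\theta_j|\le(h\Omega)^3/12\le h/12.$$
Thus $\boldsymbol\xi_j[1]\ge1/2$, while $\boldsymbol\xi_j[2]$ has the sign of $\theta_j$ and modulus at least $h/7$. Since $5n\varepsilon\le h/20$, Lemma 8 shows that every pivot has modulus at least $\varepsilon h/11$. So the promise holds with $L$ of polynomial size. Also $\rho_{2K}$ has the sign of $\theta_{N+1}$. By Lemma 7, $r_{2K,2K}>0$ exactly when $w$ is a subset sum.

*The case $(1,1)$.* For each $j\ge1$ write $-C_j=(c_{ab})$, noting that $|c_{21}|\ge h/4$. For small $\delta>0$ set
$$U[2j+1{:}2j+2]=\delta^j(c_{11},c_{21})^\top,\qquad V[2j-1{:}2j]=\delta^{-j}(1,c_{22}/c_{21})^\top,$$
with the other entries zero. Below the first subdiagonal, $UV^\top$ agrees with $A$ inside the blocks $-C_j$ and has entries of modulus at most $4\delta/h$ elsewhere. A lower bidiagonal $B$ corrects the diagonal and first subdiagonal. The resulting matrix is within $4n\delta/h$ of $A$. For a suitable $\delta=2^{-\mathrm{poly}}$, Lemma 4 preserves the signs and the promise.

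*The case $(0,2)$.* Remove the subdiagonal of this $B$ and add the generators $U'[i]=\eta^i$ and $V'[k]=B[k+1,k]\,\eta^{-k-1}$, with $V'[n]=0$. They restore the subdiagonal and change lower entries by at most $\eta\max_k|B[k+1,k]|$. Lemma 4 applies again for a suitable $\eta=2^{-\mathrm{poly}}$. ∎

## 5 Banded Matrices with Bounded Integer Entries

The instances of Section 4 have long entries and tiny pivots. We now show that neither is needed when $\ell=3$.

### 5.1 Reflections as states

We keep the state $X_k$ of (3) equal to a reflection, up to row signs. For $\mathbf g\in\mathbb R^3$ put $\mathbf y=(1,-\mathbf g)\in\mathbb R^4$ and
$$G(\mathbf g)=H(\mathbf y)\operatorname{diag}(-1,1,1,1).$$

**Lemma 9.** *Let $\mathbf u\in\mathbb R^3$ be nonzero, $M=(H(\mathbf u)\oplus1)G(\mathbf g)$ and $\mathbf u'=(u_2,u_3,0)+u_1\mathbf g$.*

1. *We have $1+M_{11}=\dfrac{2\|\mathbf u'\|^2}{(1+\|\mathbf g\|^2)\|\mathbf u\|^2}$. If $M_{11}>0$, then $\Sigma_+(M)=H(\mathbf u')$.*
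2. *Let $\mathbf g=(0,0,\mu)$ with $0<\mu<1$. Then $M_{11}$ is a positive multiple of $u_2^2+u_3^2-u_1^2$. If $M_{11}<0$, then $\Sigma_-(M)=J\,H\big((u_2,u_3,u_1/\mu)\big)$, where $J=\operatorname{diag}(1,1,-1)$.*

*Proof.* Put $\tilde{\mathbf u}=(\mathbf u,0)$ and $G=G(\mathbf g)$. Then
$$M=G-2\tilde{\mathbf u}\tilde{\mathbf u}^\top G/\|\mathbf u\|^2,\qquad G\mathbf e_1=2\mathbf y/\|\mathbf y\|^2-\mathbf e_1.$$
Hence
$$\tfrac12(1+M_{11})\|\mathbf y\|^2\|\mathbf u\|^2=\|\mathbf u\|^2-2u_1\tilde{\mathbf u}^\top\mathbf y+u_1^2\|\mathbf y\|^2=\|\mathbf u'\|^2.$$

Suppose $M_{11}>0$. The matrix $E=[\mathbf g,\ I_3]$ satisfies $E\mathbf y=\mathbf 0$, $E\tilde{\mathbf u}=\mathbf u'$ and $E(G+\mathbf e_1\mathbf e_1^\top)=[\mathbf 0,\ I_3]$. For each $\mathbf w\in\mathbb R^3$ there is a scalar $z$ with
$$(M+\mathbf e_1\mathbf e_1^\top)(z,\mathbf w)=(0,\Sigma_+(M)\mathbf w).$$
Applying $E$ shows that $\Sigma_+(M)\mathbf w-\mathbf w$ is a multiple of $\mathbf u'$. By Lemma 1, $\Sigma_+(M)$ is orthogonal with determinant $-1$. It is therefore $H(\mathbf u')$.

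The first claim of part 2 follows from the formula for $M_{11}$. For the second, direct calculation gives $G\big((0,0,-1/\mu)\big)=G(\mathbf g)\,((-1)\oplus J)$. By part 1 and (2),
$$\Sigma_-(M)=H\big((u_2,u_3,-u_1/\mu)\big)J=J\,H\big((u_2,u_3,u_1/\mu)\big).\qquad∎$$

**Definition 2.** A *letter* is a vector $\mathbf g\in\mathbb Q^3$ with $\|\mathbf g\|<1$. It is *plain*, with factor $\mu$, if $\mathbf g=(0,0,\mu)$ and $\mu>0$. A step is *regular* at $\mathbf u$ if $M_{11}>0$, and *exceptional* if its letter is plain and $M_{11}<0$. In either case it is *legal*, and it updates $\mathbf u$ as in Lemma 9. A *round* is a sequence of three letters. A *word* is a finite sequence of rounds in which every non-plain letter is followed by two plain letters.

Run (3) from $X_0=H(\mathbf u_0)$ with $G_k=G(\mathbf g_k)$, and suppose all steps are legal. Put $b_k=-1$ if step $k$ is exceptional, and $b_k=1$ otherwise, including for $k\le0$. Lemma 9 and (2) give
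$$X_k=\operatorname{diag}(b_{k-2},b_{k-1},b_k)\,H(\mathbf u_k),\qquad s_k=b_{k-3}b_k.\tag{5}$$

Only the direction of $\mathbf u$ matters. Each step shifts the coordinates cyclically and a round restores their order, so we keep their names fixed during a round. With this convention the $j$-th step of a round acts as follows.

- A regular step multiplies $\mathbf u$ by a matrix equal to the identity outside column $j$. That column has entries $g_3,g_1,g_2$ in rows $j,j+1,j+2$ modulo 3.
- A plain letter multiplies $u_j$ by $\mu$ if $u_j^2$ is less than the sum of the other two squares, and by $1/\mu$ if it is greater.

### 5.2 Linear maps and a conditional branch

Let $\mathbf o=(1,1,1)$. The *basic round* consists of three plain letters with factor $9/10$. All its steps are regular at $\mathbf o$, and hence on some compact neighbourhood $\mathcal N$ of that direction. It fixes every direction in $\mathcal N$.

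**Lemma 10.** *Let $Z$ be a compact set of directions. Let $T_t$, $0\le t\le1$, be a path in $GL_3(\mathbb R)$ with $T_0=I$, $T_1$ rational, and $T_tZ\subset\operatorname{int}\mathcal N$ for all $t$. Then some word acts as $T_1$ on $Z$, with all steps regular.*

*Proof.* Let $E_j$ be rational, close to $I$, and equal to $I$ outside column $j$. Let $D_<$ and $D_>$ multiply the coordinates before and after $j$, respectively, by $9/10$. The matrix $\frac9{10}D_>^{-1}E_jD_<^{-1}$ equals $I$ outside column $j$, and that column is close to $\frac9{10}\mathbf e_j$. So a small change in the $j$-th letter of the basic round makes the round act as $\frac9{10}E_j$. By compactness its steps remain regular on $\mathcal N$. Appending a basic round gives a word.

Every rational $T$ close to $I$ is a product $E_3E_2E_1$ of such matrices: take
$$E_3\mathbf e_3=T\mathbf e_3,\qquad E_2\mathbf e_2=E_3^{-1}T\mathbf e_2,\qquad E_1\mathbf e_1=(E_3E_2)^{-1}T\mathbf e_1.$$
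Subdivide the path finely, replace the intermediate matrices by nearby rational ones, and apply this to the successive quotients. The set $\bigcup_tT_tZ$ is compact in $\operatorname{int}\mathcal N$, so every round starts in $\mathcal N$. ∎

We use the chart
$$\mathbf u(x,y)=(1+16y,\ 1-9y,\ 1+x),\qquad\text{in which}\qquad \frac{9u_1^2+16u_2^2}{25}=1+144y^2.$$
Fix an open disc $\mathcal D$ about $(0,0)$ whose closure corresponds to directions in $\operatorname{int}\mathcal N$. Affine maps of the chart extend to linear maps of $\mathbb R^3$. Call an affine map *admissible* if it is rational with positive determinant.

**Corollary 2.** *If $f$ is admissible, $Z$ is compact and $Z,f(Z)\subset\mathcal D$, then some word acts as $f$ on $Z$, with all steps regular.*

*Proof.* Apply Lemma 10 to the following path. First shrink towards the origin by a small factor $c$. Then deform $c\cdot\mathrm{id}$ to $cf$ through $c$ times a fixed path of orientation-preserving affine maps. Finally expand $cf$ to $f$. ∎

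**Lemma 11.** *There is $\eta>0$ with the following property. For each rational $\mu\in(1-\eta,1)$, some word acts on points with $|x|,|y|<\eta$ by fixing $y$ and setting*
$$1+x\ \leftarrow\ \begin{cases}\mu(1+x)&\text{if }(1+x)^2<1+144y^2,\\ (1+x)/\mu&\text{if }(1+x)^2>1+144y^2.\end{cases}$$
*All its steps are regular, except that the third is exceptional in the second case. These points and their images lie in $\mathcal D$.*

*Proof.* The first round is plain with factors $3/5$, $4/5$ and $\mu$. Its first two steps are regular near $\mathbf o$, and its third makes the stated comparison. For small $\eta$ both outcomes are close to $(0.6,0.8,1)$.

The second round has two plain letters with factor $0.9$, followed by $\mathbf g=(0.36,0.18,0.9)$, for which $\|\mathbf g\|^2=0.972$. It acts by
$$(0.6,0.8,1)\to(0.54,0.8,1)\to(0.54,0.72,1)\to(0.9,0.9,0.9).$$
These steps are regular, because $0.36<1.64$, $0.64<1.2916$ and $2\cdot2.43>1.972\cdot1.81$. They remain regular nearby. The third round is basic.

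So far $\mathbf u$ has become $T\operatorname{diag}(1,1,\mu^{\pm1})\mathbf u$. Here $T$ is rational and independent of $\mu$, has positive determinant, and maps $\mathbf o$ to a positive multiple of itself. The matrices with the last two properties form a path-connected group. By Lemma 10, some word acts as $T^{-1}$ on a fixed neighbourhood of $\mathbf o$. Append this word and take $\eta$ small. ∎

### 5.3 Rearranging rectangles

**Definition 3.** A continuous map $f$ on a compact set $Z\subset\mathbb R^2$ is *realizable* if there are admissible $\varphi,\psi$ with $\varphi(Z),\psi(f(Z))\subset\mathcal D$, and a word that sends $\varphi(\mathbf p)$ to $\psi(f(\mathbf p))$ by legal steps for every $\mathbf p\in Z$.

By Corollary 2 the choice of $\varphi$ and $\psi$ does not matter. Admissible maps are realizable, and so are compositions of realizable maps.

Let $Z_0\subset\{x<0\}$ and $Z_1\subset\{x>0\}$ be compact. After scaling the plane by a small rational $\varepsilon>0$, the two cases of Lemma 11 correspond to $Z_0$ and $Z_1$. Follow that word by the admissible map $1+x\leftarrow(1+x)/\mu$ and undo the scaling. With $\kappa=\mu^{-2}$, this realizes
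$$\text{the identity on }Z_0,\qquad (x,y)\mapsto\Big(\kappa x+\frac{\kappa-1}{\varepsilon},\,y\Big)\ \text{ on }Z_1.\tag{6}$$
How small $\varepsilon$ must be depends only on a bound for the two sets and on their distance from the line $x=0$. Conjugating by a half turn gives a mirror version, which fixes $Z_1$ and stretches $Z_0$.

We say that two sets are *separated* if they lie strictly on opposite sides of a line.

**Lemma 12.** *Let $Z_0,Z_1$ be compact and separated. If $\mathbf t\in\mathbb Q^2$ and $Z_0,Z_1+\mathbf t$ are separated, then the map that fixes $Z_0$ and translates $Z_1$ by $\mathbf t$ is realizable.*

*Proof.* First take the sets as in (6). Apply (6), then its mirror version, then the admissible map that restores $Z_0$. The result translates $Z_1$ to the right by $2(\kappa-1)/(\kappa\varepsilon)$. To obtain a given rational distance $a>0$, put $\varepsilon=2(\kappa-1)/(\kappa a)$. As $\kappa\downarrow1$ we have $\varepsilon\to0$, while the intermediate sets stay bounded and away from $x=0$. So both uses of (6) are valid for $\kappa$ close to 1.

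After an admissible change of coordinates, this says the following. We can translate $Z_1$ by a rational $\mathbf v$ whenever some linear functional $\lambda$ satisfies
$$\max_{Z_0}\lambda<\min_{Z_1}\lambda,\qquad\lambda(\mathbf v)>0.$$
These conditions are open, so $\lambda$ may be taken rational.

In general, the compact convex set $\mathcal K=\operatorname{conv}Z_0-\operatorname{conv}Z_1$ contains neither $\mathbf 0$ nor $\mathbf t$. Choose non-parallel rational lines through these two points that miss $\mathcal K$. Move from $\mathbf 0$ to their intersection and then to $\mathbf t$. For each leg there is a functional that is constant on the line and larger there than on $\mathcal K$. It satisfies the first condition for the current position of $Z_1$. A small tilt makes it positive on the direction of motion. ∎

**Definition 4.** A list of compact sets $Z_1,\dots,Z_N$ is a *chain* if, for each $k<N$, the union of the first $k$ sets lies strictly to the left of, or strictly below, the union of the others. It is a *row* if the first alternative always holds.

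**Lemma 13.** *Let $f_i(x,y)=(\alpha_ix+\alpha_i',\ \beta_iy+\beta_i')$ be rational, with $\alpha_i,\beta_i$ squares of nonzero rationals. Suppose that the sets $Z_i$ form a chain in some order, and that the sets $f_i(Z_i)$ form a chain in some order. Then the map equal to $f_i$ on $Z_i$ is realizable.*

*Proof.* Call a translation allowed by Lemma 12 a *move*. The inverse of a move is a move.

Sliding $Z_{k+1},\dots,Z_N$ far to the right makes the $k$-th separation a left–right one and preserves the others. Thus every chain can be moved to a row. Within a row, the offset between consecutive sets can be changed by any rational vector that keeps them in left–right order. After widening a gap, we can also move the first set to a position high above that gap, or above and beyond the last set. This gives a row with that set reinserted at any chosen place. Such insertions generate all permutations. Hence any two chains of rational translates of the same sets are related by moves and a common translation.

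It remains to change the shapes. In a row, (6) stretches all sets to the right of a given gap horizontally by $\kappa$, and its mirror version stretches those to the left. Both preserve the row. Every rational square greater than 1 is a product of allowed values of $\kappa$. Together with a common scaling, this produces the factors $\alpha_i$.

A quarter turn converts a row into a chain, which we can move to a row. The same argument then produces the factors $\beta_i$. Turn back and move the resulting chain to its destination. ∎

### 5.4 From words to banded matrices

The product of the $G(\mathbf g_k)$ is orthogonal but generally full above the diagonal. We replace it by a banded matrix with the same $Q$ factor.

**Lemma 14.** *Let $\mathbf g_1,\mathbf g_2,\dots$ be a concatenation of words. There are integer vectors $\mathbf a_k$, supported on rows $k,\dots,k+3$ with $\mathbf a_k[k]\ne0$, whose four entries depend only on $\mathbf g_{k-3},\dots,\mathbf g_k$, such that for every $k$*
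$$[\mathbf a_1,\dots,\mathbf a_k]=(G_1\cdots G_k)[:,1{:}k]\,R_k$$
*with $R_k$ upper triangular with positive diagonal. Letters with nonpositive index are omitted.*

*Proof.* Write $G_1\cdots G_k=[\mathbf q_1,\dots,\mathbf q_k,N_k]$, of order $k+3$. Its rows $k,\dots,k+3$ depend only on the last four letters.

We claim that $N_k[k+1{:}k+3,:]$ is invertible. This block depends only on the last $h=\min(k,3)$ factors, which we renumber $G_1,\dots,G_h$. Complementary principal minors of an orthogonal matrix have equal modulus. So it suffices to consider the leading $h\times h$ block of $G_1\cdots G_h$.

At most one of these factors, say $G_j$, is not plain. A plain $G_i$ rotates coordinates $i$ and $i+3>h$, with cosine $c_i=(1-\mu_i^2)/(1+\mu_i^2)>0$. For $i>j$, it multiplies column $i$ of the leading block by $c_i$, because the preceding factors fix $\mathbf e_{i+3}$. The leading block of $G_1\cdots G_j$ is block upper triangular, with diagonal blocks $c_1,\dots,c_{j-1}$ and $G_j[j{:}h,j{:}h]$. The last has determinant
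$$2\|\hat{\mathbf y}\|^2/\|\mathbf y\|^2-1,$$
where $\hat{\mathbf y}$ is a nonempty initial segment of $\mathbf y=(1,-\mathbf g_j)$. This is positive because $\|\mathbf y\|^2<2$, which proves the claim.

There is therefore a unique rational $\mathbf a_k$ on rows $k,\dots,k+3$ with $\mathbf a_k[k]=1$ and $N_k^\top\mathbf a_k=\mathbf 0$. It lies in the span of $\mathbf q_1,\dots,\mathbf q_k$. The vectors $\mathbf a_1,\dots,\mathbf a_k$ are independent, so $\mathbf q_k^\top\mathbf a_k\ne0$. Multiply $\mathbf a_k$ by the integer of least modulus that clears its denominators and makes this inner product positive. ∎

We can now encode computations. The representation of a tape by two Cantor coordinates is due to Moore (1990); see also Koiran et al. (1994). We use two further published facts.

- Evaluating a circuit of NAND gates is P-complete under logarithmic-space reductions (Ladner, 1975; Greenlaw et al., 1995).
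- Every Turing machine can be simulated by a reversible one with a single tape (Bennett, 1973; Morita et al., 1989). Each of its rules either rewrites the scanned symbol or moves the head. Distinct rules entering the same state are rewriting rules that write different symbols.

**Theorem 3.** *There are absolute constants $\Lambda,\nu\in\mathbb N$ and $\gamma>0$ such that the following hold, in exact arithmetic, for matrices with lower bandwidth 3, upper bandwidth 2 and integer entries of modulus at most $\Lambda$.*

1. *Deciding whether $r_{n-3,n-3}>0$ is P-hard under logarithmic-space reductions, even for nonsingular $n\times n$ matrices with $|\rho_k|\ge\gamma|r_{kk}|$ for all $k\le n-3$.*
2. *Consider infinite matrices with $A[i+\nu,j+\nu]=A[i,j]$ for $j\ge k_0$, specified by $k_0$ and their first $k_0+\nu$ columns. It is undecidable whether $r_{kk}>0$ for some $k\in\{k_0,k_0+\nu,k_0+2\nu,\dots\}$, even when $|\rho_k|\ge\gamma|r_{kk}|>0$ for all $k$.*

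*Proof.* **Encoding.** Fix states $0,\dots,q^*$ with $q^*\ge1$, and a finite alphabet. Represent the symbols by even digits in a base $\beta$ that is a perfect square, with blank $0$. Encode state $q$ and tape $(a_i)_{i\in\mathbb Z}$, with the head at $a_0$, by the point
$$(2q,2q)+\Big(\sum_{i\ge0}a_i\beta^{-i-1},\ \sum_{i\ge1}a_{-i}\beta^{-i}\Big).$$
It lies in the square $(2q,2q)+[0,1]^2$. With $I_a=[a/\beta,(a+1)/\beta]$, put
$$\mathcal V_{q,a}=(2q,2q)+I_a\times[0,1],\qquad \mathcal H_{q,a}=(2q,2q)+[0,1]\times I_a.$$
Any family consisting, for each $q$, of either all the $\mathcal V_{q,a}$ or all the $\mathcal H_{q,a}$ is a chain in lexicographic order. Fix one admissible map taking all the squares into $\mathcal D$. We construct words for three kinds of instruction.

(a) *Permute the pairs (state, scanned symbol).* This permutes the $\mathcal V_{q,a}$ by translations, so Lemma 13 applies.

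(b) *Move the head by $d(q)\in\{-1,0,1\}$.* Relative to the corner $(2q,2q)$, a right move is $(x,y)\mapsto(\beta x-a,(y+a)/\beta)$, which maps $\mathcal V_{q,a}$ onto $\mathcal H_{q,a}$. A left move is its inverse. Lemma 13 applies again.

(c) *Probe whether $q=q^*$.* Begin with a basic round. Use Corollary 2 and Lemma 11 to apply (6), with $Z_1$ the last square and $Z_0$ the union of the others. Then undo (6) by Lemma 13. Let $k$ be the third step of the word from Lemma 11. It is exceptional exactly when $q=q^*$, and step $k-3$ is regular. By (5), $r_{kk}>0$ exactly when $q=q^*$.

There are finitely many instructions, and we fix one word for each. Each word is legal on a compact set containing all encoded configurations. The quantities $M_{11}$ of its steps are continuous and nonzero on that set. Their moduli therefore have a common lower bound $\gamma>0$.

**The matrix.** Let $\mathbf u_0$ encode state $0$ with a blank tape. Given a sequence of instructions, concatenate their words and set
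$$A=(H(\mathbf u_0)\oplus I)\,[\mathbf a_1,\mathbf a_2,\dots],$$
using Lemma 14. Scale the first three columns by a fixed positive integer to clear denominators. Then $A$ has the stated bandwidths, and its entries come from a fixed finite set of integers. By Lemmas 2 and 3, its signs are given by (5), and $|\rho_k|/|r_{kk}|=|M_k[1,1]|\ge\gamma$.

**Part 1.** Take a binary alphabet, and let the states be the contents of a three-bit register, with $q^*=111$. Give each input and each gate of a NAND circuit its own tape cell, and write the inputs using (a) and (b). We may assume that the two arguments of a gate are distinct cells, by adding a cell that holds 1.

To evaluate a gate, visit its two argument cells and its own blank cell, swapping each with a register bit. Apply the permutation
$$(a,b,c)\mapsto\big(a,\ b,\ c+\mathrm{NAND}(a,b)\bmod2\big),$$
and swap the bits back. After the last gate, swap the output into the register, negate the other two register bits, and probe.

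Let $k$ be the designated step of the probe. Pad with basic rounds if necessary, and take the leading section of $A$ of order $n=k+3$. It is nonsingular and contains the first $k$ columns in full. We have $r_{kk}>0$ exactly when the circuit outputs 1. The instruction sequence, and hence the matrix, is computable in logarithmic space.

**Part 2.** Take a one-tape reversible simulation of a universal machine, with initial state $0$ and halting state $q^*$. On each encoded input it either reaches $q^*$ or runs forever, and no algorithm decides which.

Each step of this machine is an injective partial map on pairs (state, symbol), followed by a head move determined by the new state. Extend the partial map to a permutation, which changes nothing before the machine halts. Write the input and position the head using (a) and (b). Then repeat the machine's permutation, its head move and a probe forever.

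Let $\nu$ be the total length of these three words, and let $k_0$ be the designated step of the first probe. By Lemma 14, the columns are periodic from $k_0$ onwards. Some $k\in\{k_0,k_0+\nu,\dots\}$ has $r_{kk}>0$ exactly when the machine halts.

Finally, take the larger $\Lambda$ and the smaller $\gamma$ from the two parts. ∎

**Remark 5.1.** We make no claim about the condition numbers of the integer matrices in Theorem 3. However, the orthogonal matrices $(H(\mathbf u_0)\oplus I)G_1\cdots G_{n-3}$ have lower bandwidth 3, and their first $n-3$ steps have the same signs and margins. So the hardness does not come from ill-conditioning of the matrix.

## 6 Conclusions

The Householder factor matrix of a BPS matrix takes a linear number of operations for all fixed ranks and bandwidths, but its parallel complexity has a threshold. For rational inputs under the pivot promise, it is in NC when $\ell+2r\le2$ and P-hard otherwise. All of the difficulty lies in the signs of the diagonal of $R$. At lower bandwidth three, those signs can carry out an arbitrary computation on a matrix with bounded integer entries.

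### Future Work

The algorithms of Section 3 use polynomially many processors, and it would be useful to have versions with nearly linear work. We do not know whether the cases $(\ell,r)=(1,1)$ and $(0,2)$ remain hard when all signs are chosen by a fixed margin. Nor do we know whether the period $\nu$ in Theorem 3 can be reduced to 1 at the price of a larger bandwidth, which would give undecidability for eventually Toeplitz matrices.
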